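# GateSize: Sharp limits on reduced-bias estimation of the size of weakly altered subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Altered subnetwork methods search an interaction network for a connected set of genes with elevated scores, and they often misjudge its size. NetMix reduces this bias with a size estimate that ignores the network. We determine how much further a network can reduce the bias when the signal is weak. In our setting, $n$ independent unit-variance Gaussian scores have an unknown common mean $\mu\ge n^{-\gamma}$ on a connected set $A$, and mean zero elsewhere.

Suppose that $\frac1{8L+12}<\gamma-\frac14<\frac1{8L+4}$ for an integer $L\ge0$. We prove that on every network of average distance $n^{o(1)}$, every $[0,1]$-valued estimator of $|A|/n$ has worst-case bias at least
$$\frac{L^L}{2(L+1)^{L+1}}-o(1).$$
This value is attained in linear time whenever the network is also a tree of maximum degree $n^{o(1)}$. The least possible bias is therefore a staircase $\frac12,\frac18,\frac2{27},\dots$ with infinitely many phase transitions, while estimators that ignore the network cannot improve on $\frac12$. We obtain a sharp analogue for average distance $n^{\delta+o(1)}$, for each $\delta<1$. We also disprove, with means that shrink with $n$, the conjecture that the mixture estimate in NetMix is always less biased than the maximum likelihood estimate.

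## 1 Introduction

Interaction networks are widely used to interpret gene-level measurements. A common goal is to find an *altered subnetwork*, a connected set of genes with unusually high scores. Two popular tools are jActiveModules [11] and heinz [8]. Reyna, Chitra, Elyanow and Raphael [15] identified the jActiveModules objective with maximum likelihood estimation in a Gaussian model, and traced its oversized outputs to statistical bias. Their algorithm, NetMix, first estimates the size of the subnetwork from a Gaussian mixture model (GMM), and only then consults the network.

They conjectured that the GMM estimate is less biased than the maximum likelihood estimator (MLE). They also suggested that connectivity helps little in biological networks because distances there are short. Chitra, Ding, Lee and Raphael [7] later proved that the unstructured MLE is asymptotically biased, and that the GMM estimate is asymptotically unbiased when the altered mean $\mu$ is sufficiently large.

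Size estimation without a network is well studied in statistics [5, 6, 9]. Closest to our setting, Gadat, Kahn, Marteau and Maugis-Rabusseau [9] showed that for small $\mu$ a mixing proportion can be estimated with error $1/(\mu^2\sqrt n)$, up to logarithms, and that this rate is optimal. Estimating a constant proportion thus needs $\mu\gg n^{-1/4}$, although detecting it needs only $\mu\gg n^{-1/2}$. The network anomaly literature [1, 2, 3] shows how graph structure affects detection. To our knowledge, it was not known how much of the gap between these two scales a network can close for size estimation.

In this paper, we answer this question in terms of average distance, one of the statistics singled out in [15]. We prove a lower bound on the bias for every network whose average distance is at most $n^{\delta+o(1)}$, where $\delta<1$ (Theorem 2). It applies to the size of the subnetwork returned by any algorithm. We then give an algorithm, GateSize, that attains the bound, including its constant, on suitable trees (Theorem 3). The bounds agree at every signal exponent other than the jump points.

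Finally, we show that between the two scales the GMM estimate behaves like a fair coin toss between $0$ and $1$ (Theorem 1). This refutes the conjectured bias inequality.

## 2 Altered Subnetworks, Size Estimation, and Limits on Bias

### 2.1 Size Estimation Problem

Let $G=(V,E)$ be a connected graph on $n$ vertices, and let $\mathcal C_G$ be its family of nonempty connected vertex sets. Under the Altered Subset Distribution (ASD) of [15], the scores are
$$\mathbf X\sim N(\mu\mathbf 1_A,I_n),\qquad A\in\mathcal C_G,\quad \mu>0.$$

**Size Estimation Problem.** *Given $G$, $\mathbf X$ and a number $\gamma$ with $\mu\ge n^{-\gamma}$, estimate $\alpha=|A|/n$.*

A *size estimator* is a possibly randomized statistic $\hat\alpha\in[0,1]$. Every algorithm that returns a set $\hat A$ gives one, namely $|\hat A|/n$.

**Definition 1.** *The minimax bias and minimax error are*
$$\mathcal B(G,\gamma)=\inf_{\hat\alpha}\sup_{A,\mu}|\mathbb E\hat\alpha-\alpha|,\qquad \mathcal R(G,\gamma)=\inf_{\hat\alpha}\sup_{A,\mu}\mathbb E|\hat\alpha-\alpha|,$$
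*where the suprema are over $A\in\mathcal C_G$ and $\mu\ge n^{-\gamma}$.*

We have $\mathcal B\le\mathcal R\le\frac12$, the last bound coming from the constant estimator $\frac12$. Limits are taken along sequences of graphs with $n\to\infty$ and with exponents fixed. Proofs are collected in the supplement.

### 2.2 Bias of the Gaussian Mixture Estimator

Call an estimator *network-free* if permuting the scores does not change it. The following is the ASD version of the known $n^{-1/4}$ barrier [9].

**Proposition 1.** *If $\gamma>\frac14$, every network-free size estimator has worst-case bias at least $\frac12-o(1)$, on any connected network.*

Two such estimators are compared in [15]. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The first estimator is $\hat\alpha_{\rm GMM}$, the value of $p$ at a maximizer of
$$\prod_v\big[(1-p)\phi(X_v)+p\,\phi(X_v-t)\big],\qquad p\in[0,1],\ t\ge0.$$
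We include the endpoints so that a maximizer exists, and break ties symmetrically in the scores. The second is $|\hat A_{\rm ASD}|/n$, where the unstructured MLE $\hat A_{\rm ASD}$ maximizes $|S|^{-1/2}\sum_{v\in S}X_v$ over all nonempty $S\subseteq V$.

The conjecture in [15, Section 3.1] asserts that the first has smaller bias than the second whenever $A\ne\varnothing$.

**Theorem 1.** *Let $\frac14<\gamma<\frac12$, $\mu=n^{-\gamma}$ and $|A|/n\to\alpha_0\in(0,1)$.*

*(a) $\hat\alpha_{\rm GMM}$ converges in distribution to Bernoulli$(\frac12)$, and $\Pr(\hat\alpha_{\rm GMM}=1)\to\frac12$.*

*(b) $|\hat A_{\rm ASD}|/n$ converges in probability to $c_*=1-\Phi(z_*)<\frac12$, where $z_*$ is the unique solution of $\phi(z)=2z(1-\Phi(z))$.*

*Hence $\mathrm{Bias}(\hat\alpha_{\rm GMM})>\mathrm{Bias}(|\hat A_{\rm ASD}|/n)$ for all large $n$.*

The constant $c_*\approx0.27$ is the value observed in [15], and is the constant of Kelley's classical 27% rule [13]. At $\alpha_0=0.05$, the limiting biases are $0.45$ for the GMM and about $0.22$ for the MLE. The theorem does not contradict consistency at fixed $\mu$, or the result of [7].

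When $\hat\alpha_{\rm GMM}=1$, NetMix gives every vertex positive weight and returns the whole network. So for $\gamma>\frac14$, NetMix with an exact likelihood fit has worst-case bias at least $\frac12-o(1)$ on every connected network.

### 2.3 Bias of an Arbitrary Estimator

Let $D(G)=1+n^{-2}\sum_{u,v}\mathrm{dist}(u,v)$. For integers $L\ge0$ and for $\delta\in[0,1)$, define
$$b_L=\frac12\sup_{0<x<1}x^L(1-x)=\frac{L^L}{2(L+1)^{L+1}},\qquad \gamma_L(\delta)=\frac{1+\delta}4+\frac{1-\delta}{8L+4},$$
with $0^0=1$. The thresholds $\gamma_L(\delta)$ decrease from $\frac12$ to $\frac{1+\delta}4$.

**Theorem 2.** *If $D(G)\le n^{\delta+o(1)}$ and $\gamma>\gamma_{L+1}(\delta)$, then $\mathcal B(G,\gamma)\ge b_L-o(1)$.*

The usual argument compares a set with a random thinning of it that has a higher mean. Connectivity obstructs this argument: deleting a vertex of a tree deletes a whole branch, and the resulting correlations can be detected.

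We instead prune a spanning tree at $L+1$ scales, keeping each branch with probability $x$. We compare the result with a second subnetwork in which *every pruning takes effect one scale later* and the mean is multiplied by $x$. The two score distributions turn out to be indistinguishable. The last pruning never takes effect in the second subnetwork, so the relative sizes are about $x^{L+1}$ and $x^L$.

## 3 The GateSize Algorithm

The average score estimates $\alpha\mu$, so the difficulty lies in estimating $\mu$. On a tree, a connected set can enter a region from above only through one vertex. GateSize learns about $\mu$ by correlating the scores of these vertices with the scores around them.

### 3.1 Gates

Let $T$ be a rooted tree with $N$ nodes and maximum degree $\Delta$, and put $d=\Delta+1$. The *stretched tree* $T[w]$ replaces each node $v$ by a path $I_v$ on $w$ vertices. The first vertex of $I_v$ is joined to the last vertex of the parent's path. Thus $n=Nw$ and $T[1]=T$. Stretching is needed only for $\delta>0$.

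For $G=T[w]$, set
$$Y_v=w^{-1/2}\sum_{u\in I_v}X_u,\qquad a_v=\frac{|A\cap I_v|}{w},\qquad \nu=\mu\sqrt w.$$
Then $Y\sim N(\nu a,I_N)$, and $\alpha$ is the average of the $a_v$.

Suppose that $w=n^{\delta+o(1)}$, $L\ge1$ and $\gamma<\gamma_L(\delta)$. The last condition is equivalent to $\frac{\gamma-\delta/2}{1-\delta}<\gamma_L(0)$. Also, $\beta<\gamma_L(0)$ is equivalent to $L(4\beta-1)<1-2\beta$. We can therefore fix $\beta$ and $\sigma$ with
$$\max\Big\{\frac14,\frac{\gamma-\delta/2}{1-\delta}\Big\}<\beta<\gamma_L(0),\qquad 4\beta-1<\sigma<\frac{1-2\beta}{L}.\tag{1}$$
For large $n$ we have $\nu\ge N^{-\beta}$.

Let $M_0=N$ and $M_j=\lceil N^\sigma\rceil^{L+1-j}$ for $1\le j\le L+1$. We use nested partitions $\mathcal P_0,\dots,\mathcal P_{L+1}$ of $T$ into connected *pieces*. The partition $\mathcal P_0$ has one piece, $\mathcal P_{L+1}$ consists of singletons, and the pieces of $\mathcal P_j$ have between $M_j$ and $dM_j$ nodes. Lemma 3 constructs them.

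**Definition 2.** *For $1\le j\le L$, the gate $g_j(v)$ is the parent of the top node of the piece of $\mathcal P_j$ containing $v$. If that piece contains the root, the gate is the root. We set $g_{L+1}(v)=v$.*

### 3.2 GateSize Algorithm

**GateSize algorithm.** Given $T[w]$, the scores, and parameters satisfying (1):

1. Compute $Y$ and its average $\bar Y$. If $\bar Y<N^{-\beta}/\log N$, return $0$.
2. For $j=0,\dots,L$, compute
$$U_j=\frac1N\sum_{B\in\mathcal P_j}\frac1{|B|}\sum_{u,v\in B}\Big(Y_uY_{g_{j+1}(v)}-\mathbf 1\{u=g_{j+1}(v)\}\Big).$$
3. Set $W=\bar Y^2/\max\{\bar Y^2,U_0,\dots,U_L\}$.
4. Return $\hat\alpha_{\rm Gate}=\frac12\big(W+W^{1+1/L}\big)$.

The sum of products in step 2 factors within each piece, so the running time is $O(Ln)$.

**Theorem 3.** *Fix $\delta\in[0,1)$, $L\ge1$ and $\gamma<\gamma_L(\delta)$. There is $\kappa>0$ such that, if $G=T[w]$ with $w=n^{\delta+o(1)}$ and $\Delta\le n^\kappa$, then*
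$$\sup_{A\in\mathcal C_G,\ \mu\ge n^{-\gamma}}\mathbb E|\hat\alpha_{\rm Gate}-\alpha|\le b_L+o(1).$$

Roughly, $U_j$ estimates $\nu^2\alpha\rho_j$, where $\rho_j$ is the fraction of altered gates at scale $j+1$ near a typical altered vertex. Connectivity forces $\rho_0\cdots\rho_L\ge\alpha$, so some $\rho_j$ is at least $\alpha^{1/(L+1)}$. This places $\alpha$ between $W^{1+1/L}$ and $W$.

## 4 Results

### 4.1 Trees

Combining Theorems 2 and 3 gives the exact limiting bias.

**Corollary 1.** *Let $G=T[w]$, where $w=n^{\delta+o(1)}$ with $\delta\in[0,1)$, and where $D(T)$ and the maximum degree of $T$ are $n^{o(1)}$. Then $\mathcal B(G,\gamma)$ and $\mathcal R(G,\gamma)$ both converge to*
$$\begin{cases}b_L&\text{if }\gamma_{L+1}(\delta)<\gamma<\gamma_L(\delta),\quad L=0,1,2,\dots,\\[2pt] 0&\text{if }\gamma\le(1+\delta)/4.\end{cases}$$

Taking $T$ to be a complete binary tree shows that neither the constants nor the thresholds in Theorem 2 can be improved, for any $\delta$. The first steps for $\delta=0$ are as follows.

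| Range of $\gamma$ | Least network-free bias | Least bias on the binary tree |
|---|---|---|
| $(1/3,\ 1/2)$ | $1/2$ | $1/2$ |
| $(3/10,\ 1/3)$ | $1/2$ | $1/8$ |
| $(2/7,\ 3/10)$ | $1/2$ | $2/27$ |
| $(5/18,\ 2/7)$ | $1/2$ | $27/512$ |

The gain does not come from locating $A$. Throughout this table, every estimator of $A$ misclassifies an expected $(\frac12-o(1))n$ vertices or more in the worst case, as random guessing does (Section S3).

The gain also survives when every set is close to a connected one, the situation discussed in [15]. Fix $\gamma\in(\gamma_{L+1}(0),\gamma_L(0))$ with $L\ge1$, and take complete $q$-ary trees of fixed height $h>1/\kappa$ as $q\to\infty$. The diameter is bounded, and adding the $o(n)$ internal vertices makes any set connected. Theorems 2 and 3 still apply and give $\mathcal B\to b_L\le\frac18$.

### 4.2 The Torus

Short distances limit the gain, but long distances do not guarantee one.

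**Proposition 2.** *On the $\sqrt n\times\sqrt n$ torus grid, $\mathcal B(G,\gamma)\to\frac12$ for every $\gamma>\frac14$.*

For $\frac14<\gamma<\frac13$, the binary tree is therefore more informative about size than the torus, although its diameter is far smaller.

## 5 Discussion

For size estimation, Theorem 2 makes precise the suggestion in [15] that short distances weaken the connectivity constraint. No network of average distance $n^{o(1)}$ moves the exponent $\frac14$ needed for vanishing bias. Such a network can still remove much of the bias that every network-free estimator incurs, and trees of small degree remove as much as possible.

The results are asymptotic and concern weak signals. GateSize relies on exact connectivity and a common altered mean, and we make no claim about its performance on biological data. We have not determined the bias at the jump points $\gamma_L(\delta)$. It also remains open to compute the minimax bias of a general network with cycles, which by Proposition 2 can exceed the bound in Theorem 2.

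## Supplement

### S1 Preliminaries and Proof of Proposition 1

The lower bounds use the standard method of two priors [17].

**Lemma 1.** *Let $A^+,A^-$ be random sets that lie in $\mathcal C_G$ with probability $1-o(1)$. Let $\mu^\pm\ge n^{-\gamma}$, and let $P^\pm$ be the resulting marginal laws of $\mathbf X$. Then*
$$2\mathcal B(G,\gamma)\ge\frac{\mathbb E|A^+|-\mathbb E|A^-|}{n}-\mathrm{TV}(P^+,P^-)-o(1).$$

*Proof.* If $\hat\alpha$ has worst-case bias $b$, its mean under $P^\pm$ is within $b+o(1)$ of $\mathbb E|A^\pm|/n$. Since $\hat\alpha\in[0,1]$, the two means differ by at most $\mathrm{TV}(P^+,P^-)$. ∎

Let $\ell_\theta$ be the density of $N(\theta,I)$ relative to $N(0,I)$. As in [1, 3], we use the identity
$$\mathbb E_{N(0,I)}[\ell_\theta\ell_{\theta'}]=e^{\langle\theta,\theta'\rangle}.\tag{2}$$

**Lemma 2.** *Let $A$ be a uniformly random $k$-subset of $V$. If $k\mu^4\to0$, the law of $\mathbf X$ is within $o(1)$ in total variation of $N(m\mathbf 1,I_n)$, where $m=\mu k/n$.*

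*Proof.* Let $A'$ be an independent copy of $A$. Subtract $m\mathbf 1$ from the scores and apply (2). The $\chi^2$ divergence between the two laws satisfies
$$1+\chi^2=\mathbb E\exp\{\mu^2(|A\cap A'|-k^2/n)\}\le e^{k\mu^4/8},$$
by Hoeffding's bound for sampling without replacement [10]. ∎

The law of a network-free estimator depends on $A$ only through $|A|$, and $G$ has connected sets of every size. Take $k=\lceil\varepsilon n\rceil$ and mean $n^{-\gamma}n/k$. By Lemma 2, the expectation of the estimator is within $o(1)$ of its expectation for $A=V$ and mean $n^{-\gamma}$. One of the two biases is therefore at least $(1-\varepsilon)/2-o(1)$ in absolute value. Letting $\varepsilon\to0$ proves Proposition 1. ∎

### S2 Proof of Theorem 1

Both estimators are network-free. By Lemma 2, we may assume that the $X_v$ are i.i.d. $N(m,1)$ with $m=\alpha\mu$. Note that $m\sqrt n\to\infty$ and $m^2\sqrt n\to0$, both at polynomial rates. A bar denotes an average over the scores, and $\tilde O$ hides powers of $\log n$. We work on the event that $\bar X>0$ and $\max_v|X_v|\le\log n$, whose probability tends to one.

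**Locating the GMM fit.** Let $(\hat p,\hat t)$ be the maximizer, and put $\hat s=\hat p\hat t$. The point $(1,\bar X)$ has greater likelihood than $N(0,1)$, so $\hat p,\hat t>0$. For $p>0$ the likelihood decreases in $t$ beyond $\max_vX_v$, so $\hat t\le\log n$.

We use the following case of [16, Theorem 2.1], which builds on [18].

> If the data are i.i.d. with density $f=\phi(\cdot-m)$, and an estimator $\hat f$ is a unit-variance Gaussian location mixture with likelihood at least that of $f$, then $\mathbb E\int(\sqrt{\hat f}-\sqrt f)^2\le C(\log n)^2/n$ for an absolute constant $C$.

By Cauchy–Schwarz,
$$\Big(\int q\,(\hat f-f)\Big)^2\le2\int q^2(\hat f+f)\cdot\int\big(\sqrt{\hat f}-\sqrt f\big)^2.$$
Taking $q(x)=x$ and $q(x)=x^2-1$ gives
$$|\hat s-m|+|\hat s\hat t-m^2|=O_P(n^{-1/2}\log^3n).$$
With probability tending to one, $(\hat s,\hat t)$ therefore lies in
$$\Omega=\{0<s\le2m,\ s\le t\le n^{-c}\},\qquad c=\tfrac12\big(\tfrac12-\gamma\big).$$

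**Expanding the likelihood equation.** Let $H_j$ be the monic Hermite polynomials for $N(0,1)$, and put
$$h_t(x)=\frac{e^{tx-t^2/2}-1}{t}=\sum_{j\ge1}\frac{t^{j-1}H_j(x)}{j!}.$$
With $s=pt$, the average log-likelihood is $\overline{\log(1+sh_t)}$ up to a constant, and the constraint $p\le1$ becomes $t\ge s$. Its derivative in $t$ is $s\Psi$, where
$$\Psi=\overline{\dot h_t/(1+sh_t)},\qquad \dot h_t=\partial_th_t.$$

For $|x|\le\log n$ and $0\le t\le n^{-c}$, the function $h_t(x)$ and its first three $t$-derivatives are $\tilde O(1)$. This follows from Cauchy's estimate on the circle $|t|=1/\log n$. Hence, uniformly on $\Omega$,
$$\Psi=\overline{\dot h_t}-s\,\overline{h_t\dot h_t}+\tilde O(m^2).$$

For the first term, the identity $H_j(m+z)=\sum_i\binom jim^{j-i}H_i(z)$ gives $\mathbb EH_j(X_v)=m^j$ and $\mathbb EH_j(X_v)^2\le4^jj!$. Thus $\mathbb E|\overline{H_j}|\le m^j+2^j\sqrt{j!/n}$, and
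$$\Big|\overline{\dot h_t}-\tfrac12\overline{H_2}\Big|\le n^{-c}\sum_{j\ge3}\frac{|\overline{H_j}|}{(j-1)!}=o_P(n^{-1/2}).$$

For the second term,
$$h_t\dot h_t=\tfrac12H_1H_2+t\big(\tfrac14H_2^2+\tfrac13H_1H_3\big)+\tilde O(t^2).$$
Here $\overline{H_1H_2}=\overline{H_3}+2\overline{H_1}=O_P(m)$, while $\overline{H_2^2}\to2$ and $\overline{H_1H_3}\to0$ in probability. Therefore, uniformly on $\Omega$,
$$2\Psi(s,t)=\overline{H_2}-(1+o_P(1))\,st+o_P(n^{-1/2}).\tag{3}$$

**Proof of (a).** At the maximizer $\Psi\le0$, with equality unless $\hat t=\hat s$. Fix $\varepsilon>0$. Outside an event of vanishing probability, (3) has two consequences.

- If $\sqrt n\,\overline{H_2}<-\varepsilon$, then $\Psi<0$ on $\Omega$, so $\hat p=1$.
- If $\sqrt n\,\overline{H_2}>\varepsilon$, then $\hat s\hat t\ge\varepsilon/(2\sqrt n)$, so $\hat p=\hat s^2/(\hat s\hat t)\le8m^2\sqrt n/\varepsilon\to0$.

Since $\sqrt n\,\overline{H_2}$ converges in distribution to $N(0,2)$, letting $\varepsilon\to0$ proves (a).

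**Proof of (b).** Let $F_n$ be the empirical distribution function, and put
$$J_n(q)=q^{-1/2}\int_0^qF_n^{-1}(1-u)\,du.$$
The largest value of the MLE objective among sets of size $k$ is $\sqrt nJ_n(k/n)$. Define $J$ in the same way from $\Phi$. By Cauchy–Schwarz, $\sup_q|J_n-J|$ is at most the quadratic Wasserstein distance between $F_n$ and $\Phi$. This tends to zero in probability, because $m\to0$ and the empirical law of an i.i.d. sample with finite variance converges in that distance [4].

For $q=1-\Phi(z)$ we have $J=\phi(z)/\sqrt{1-\Phi(z)}$, which vanishes as $z\to\pm\infty$. Its logarithmic derivative in $z$ is
$$-z+\frac{\phi(z)}{2(1-\Phi(z))}.$$
This is positive at $0$. It is strictly decreasing, because the normal hazard rate has derivative less than one. So $J$ has a unique maximizer $z_*>0$, and (b) follows.

Both estimators are bounded, so their biases converge to $\frac12-\alpha_0$ and $c_*-\alpha_0$. ∎

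### S3 Proof of Theorem 2

Since $\mathcal B$ is nondecreasing in $\gamma$, we may assume $\gamma<\frac12$. Put $\mu=n^{-\gamma}$, $K=L+1$ and $\tau=4\gamma-1-\delta$. The hypothesis on $\gamma$ says that $K\tau>1-2\gamma$. We can therefore choose $\sigma$ with
$$0<\sigma<\tau,\qquad 1-2\gamma<K\sigma<1-2\gamma+\tau=2\gamma-\delta.\tag{4}$$
Fix $x\in(0,1)$. Implied constants may depend on $x$ and $K$.

**Bands and branches.** Choose a root with the smallest sum of distances to the other vertices, and take a shortest-path spanning tree. Let $s(v)$ be the size of the subtree consisting of $v$ and all its descendants. Then $\sum_vs(v)=\sum_u(1+\mathrm{depth}(u))\le nD(G)$, so
$$|\{v:s(v)>M\}|\le nD(G)/M.\tag{5}$$

In this proof, let $M_j=n^{\delta+(K+1-j)\sigma}$ for $1\le j\le K$, with $M_0=n$ and $M_{K+1}=0$. Define the *bands*
$$V_j=\{v:M_{j+1}<s(v)\le M_j\},\qquad 0\le j\le K.$$
By (4) and (5),
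$$\begin{aligned}
\mu^2|V_0|&\le n^{1-2\gamma-K\sigma+o(1)}\to0,\\
\mu^2M_1&=n^{\delta+K\sigma-2\gamma}\to0,\\
\mu^4M_j|V_j|&\le n^{\sigma-\tau+o(1)}\to0\qquad(1\le j\le K),\\
n-|V_K|&\le n^{1-\sigma+o(1)}=o(n).
\end{aligned}\tag{6}$$
For $j=K$, the third line uses $|V_K|\le n$. Since $M_1<n$, the root lies in $V_0$.

A *level-$j$ branch* is the subtree of a vertex $v$ with $s(v)\le M_j<s(\mathrm{parent}(v))$. These branches partition $V_j\cup\dots\cup V_K$, and they are nested across levels. For each level $j=1,\dots,K$, give each branch an independent Bernoulli$(x)$ coin. Write $\xi_j(v)$ for the coin of the level-$j$ branch containing $v$.

**The two priors.** For $v\in V_j$, set
$$\mathbf 1_{A^-}(v)=\prod_{i=1}^{j}\xi_i(v),\qquad \mathbf 1_{A^+}(v)=\prod_{i=1}^{j-1}\xi_i(v),$$
with empty products equal to one. Thus $A^-$ is a Bernoulli multiplicative cascade [12], and $A^+$ is the same cascade delayed by one band. Use the means $\mu^-=\mu/x$ and $\mu^+=\mu$.

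The parent of $v\in V_j$ lies in some $V_i$ with $i\le j$, and it shares its first $i$ coins with $v$. Both sets therefore contain the root and are closed under taking parents, so both are connected. By (6),
$$\mathbb E|A^-|/n\to x^{L+1},\qquad \mathbb E|A^+|/n\to x^L.$$
By Lemma 1, it suffices to show that $\mathrm{TV}(P^+,P^-)\to0$ and then take the supremum over $x$.

**Changing one band at a time.** We use a hybrid argument. For $0\le j\le K+1$, let $P_j$ be the law of the scores when the mean vector is $\mu\mathbf 1_{A^+}$ on the bands $V_i$ with $i<j$, and $(\mu/x)\mathbf 1_{A^-}$ on the other bands. Both parts use the same coins. Then $P_0=P^-$ and $P_{K+1}=P^+$.

The laws $P_0$ and $P_1$ differ only by a deterministic shift on $V_0$. Their total variation distance is $O(\mu\sqrt{|V_0|})=o(1)$.

Now fix $1\le j\le K$, and condition on all coins of levels less than $j$. Under both $P_j$ and $P_{j+1}$, the score vectors of different level-$j$ branches are independent. They are also independent of the remaining scores, whose law is the same in both cases. A branch with an earlier coin equal to zero has mean zero under both laws.

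Consider any other level-$j$ branch $B$, with coin $\xi$. Write $B_0=B\cap V_j$ and $B_1=B\setminus V_j$.

- On $B_0$, the mean is $\xi\mu/x$ under $P_j$, and $\mu$ under $P_{j+1}$.
- On $B_1$, the mean is $\xi\zeta$ under both laws, where $\zeta\in\{0,\mu/x\}^{B_1}$ depends only on coins of later levels.

Let $e_t=\ell_{t\mathbf 1_{B_0}}$ and $q=\mathbb E_\zeta\,\ell_\zeta$. These functions depend on disjoint sets of coordinates. Relative to the standard Gaussian law on $B$, the two densities are
$$f=1-x+x\,e_{\mu/x}\,q,\qquad f'=e_\mu\,(1-x+xq).$$
Their difference is
$$f-f'=\big[x(e_{\mu/x}-1)-(e_\mu-1)\big]+x\,(e_{\mu/x}-e_\mu)(q-1).$$

Put $y=\mu^2|B_0|$, so that $y\le\mu^2|B|\le\mu^2M_1\to0$. By (2), in $L^2$ of the standard Gaussian law,
$$\|x(e_{\mu/x}-1)-(e_\mu-1)\|^2=\sum_{i\ge2}\frac{y^i}{i!}(x^{1-i}-1)^2=O(y^2).$$
Similarly,
$$\|e_{\mu/x}-e_\mu\|^2=O(y),\qquad \|q-1\|^2\le e^{\mu^2|B|/x^2}-1=O(\mu^2|B|).$$
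The norm of $(e_{\mu/x}-e_\mu)(q-1)$ is the product of the two norms, by independence. Since $f\ge1-x$,
$$\mathrm{KL}(f'\,\|\,f)\le\chi^2(f'\,\|\,f)\le\frac{\|f-f'\|^2}{1-x}=O(\mu^4|B_0||B|).$$

Summing over branches bounds the conditional KL divergence by $O(\mu^4M_j|V_j|)$. This is $o(1)$ by (6), uniformly in the conditioning. Pinsker's inequality and averaging over the conditioned coins give $\mathrm{TV}(P_j,P_{j+1})\to0$. Summing over $j$ completes the proof. ∎

**Remark (locating $A$).** Suppose that $D(G)\le n^{\delta+o(1)}$ and $\gamma>\delta/2$, and let $\mu=n^{-\gamma}$. Take $M=n^\rho$ with $\delta<\rho<\min\{2\gamma,1\}$. Let $A$ contain $\{v:s(v)>M\}$, together with each remaining branch independently with probability $\frac12$. By (5), the branches cover $n-o(n)$ vertices. The two possible laws on a branch are within $O(\mu\sqrt M)=o(1)$ in total variation. Every estimator therefore misclassifies each of these vertices with probability at least $\frac12-o(1)$.

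### S4 Proof of Theorem 3

The partitions come from a folklore lemma, applied to $T$ and then recursively within pieces.

**Lemma 3.** *Let $M\ge1$ be an integer. A rooted tree with at least $M$ nodes and maximum degree at most $\Delta$ has a partition into connected pieces with sizes in $[M,(\Delta+1)M]$.*

*Proof.* Repeatedly remove the subtree of a lowest node whose current subtree has at least $M$ nodes. Each removed piece has at most $1+\Delta(M-1)$ nodes. When fewer than $M$ nodes remain, add them to the last piece removed. ∎

Fix $\lambda$ with $L\sigma<\lambda<1-2\beta$, so that $\lambda<\frac12$. Choose $\kappa>0$ with
$$\frac{2\kappa}{1-\delta}<\min\{\lambda-L\sigma,\ \sigma-4\beta+1\}.$$
Since $d^2\le N^{2\kappa/(1-\delta)+o(1)}$, there is $\eta>0$ such that, for large $N$,
$$d^2M_1=o(N^\lambda),\qquad \frac{d^2M_{j+1}}{NM_j}\le N^{-4\beta-\eta}\quad(0\le j\le L).\tag{7}$$
For $j=0$, the second bound follows from the first and from $\lambda-2<-1-2\beta<-4\beta$.

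A node is the gate of at most $d$ pieces of one partition. So each fiber of $g_j$ has at most $d^2M_j$ nodes.

Let $\Pi_j$ be the orthogonal projection that averages over the pieces of $\mathcal P_j$. Define $(C_jy)_v=y_{g_j(v)}$ and $Q_j=\Pi_jC_{j+1}$. Then $U_j=(Y^\top Q_jY-\operatorname{tr}Q_j)/N$. With $\theta=\nu a$ and $r_j=Q_ja\in[0,1]^N$, we have
$$u_j:=\mathbb EU_j=\frac{\nu^2}N\sum_va_vr_j(v)\le\nu^2\alpha.\tag{8}$$
Put $m=\nu\alpha$ and $u=\max_ju_j$. Since $Q_L=\Pi_L$ and the partitions are nested,
$$u\ge u_L=\|\Pi_L\theta\|^2/N\ge\|\Pi_j\theta\|^2/N\ge m^2\qquad(0\le j\le L).\tag{9}$$

**Lemma 4.** *Uniformly over $A\in\mathcal C_G$:*

*(a) if $\alpha\ge N^{-\lambda}$, then $u\ge(1-o(1))\,\nu^2\alpha^{1+1/(L+1)}$;*

*(b) if $\alpha<N^{-\lambda}$, then $m^2=o(u_L)$.*

*Proof.* The support $S=\{v:a_v>0\}$ is connected in $T$. Let $t$ be its top node. A path in $G$ between two vertices of $A$ stays in $A$, so
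$$a_z=1\ \text{ if $z$ is a strict descendant of $t$ and a strict ancestor of a node of $S$.}\tag{10}$$

(a) Call $v\in S$ *good* if $a_{g_j(v)}=1$ for all $1\le j\le L$. If the level-$j$ piece of $v\in S$ contains $t$, then $g_j(v)=g_j(t)$. Otherwise the top of that piece is a strict descendant of $t$, so either $g_j(v)=t$ or (10) applies to $g_j(v)$.

The nodes of $S$ that are not good therefore lie in at most $2L$ fibers. Their number is at most $2Ld^2M_1=o(N^\lambda)=o(\alpha N)$. Hence
$$\alpha':=\frac1N\sum_{v\text{ good}}a_v=(1-o(1))\alpha.$$

Define $F_j(v)=a_{g_{j+1}(v)}/r_j(v)$, with $0/0=0$. The function $F_j$ is constant on the pieces of $\mathcal P_{j+1}$, and its average on each piece of $\mathcal P_j$ is at most one. Averaging out $F_L,F_{L-1},\dots,F_0$ in turn gives
$$\frac1N\sum_v\prod_{j=0}^LF_j(v)\le1.$$
For good $v$, every $r_j(v)$ is positive and the product equals $a_v/\prod_jr_j(v)$.

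Let $\pi$ be the distribution on good nodes proportional to $a_v$. The function $(r_0,\dots,r_L)\mapsto\prod_jr_j^{-1}$ is convex on the positive orthant, so Jensen's inequality gives
$$\prod_{j=0}^L(\mathbb E_\pi r_j)^{-1}\le\mathbb E_\pi\prod_{j=0}^Lr_j^{-1}\le\frac1{\alpha'}.$$
Some $j$ therefore has $\mathbb E_\pi r_j\ge(\alpha')^{1/(L+1)}$. By (8), $u_j\ge\nu^2\alpha'\,\mathbb E_\pi r_j$, which proves (a).

(b) By (10), every node of $S$ is $t$, a child of $t$, or a child of a node with $a_z=1$. Thus $|S|\le d(1+\alpha N)$. The vector $\Pi_L\theta$ is then supported on at most $d^2M_L(1+N^{1-\lambda})=o(N)$ nodes. Its average is $m$, so Cauchy–Schwarz gives $m^2=o(\|\Pi_L\theta\|^2/N)$. ∎

It suffices to prove the theorem along an arbitrary sequence of parameters $(A,\mu)$. We pass to subsequences to separate cases.

**Step 1 of the algorithm.** We have $\bar Y\sim N(m,1/N)$, $\nu\ge N^{-\beta}$ and $\beta<\frac12$. If $\alpha\ge2/\log N$, step 1 returns zero with probability $o(1)$. If $\alpha<2/\log N$, returning zero has error $o(1)$. So step 1 contributes $o(1)$ to the expected error.

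If $m<N^{-\beta}/(2\log N)$, step 1 returns zero with probability $1-o(1)$, and we are done. We may therefore assume
$$m\ge N^{-\beta}/(2\log N),\tag{11}$$
and analyze steps 2–4. Under (11), $\bar Y/m\to1$ in probability.

**Variance of $U_j$.** The variance formula for a Gaussian quadratic form gives
$$\operatorname{Var}U_j\le\frac2{N^2}\big(\|Q_j\|_F^2+\|Q_j^\top\theta\|^2+\|Q_j\theta\|^2\big).$$
The matrix $Q_j$ is nonnegative, its rows sum to one, and its entries are at most $d^2M_{j+1}/M_j$. By (7) and (11), $\|Q_j\|_F^2/N^2=o(m^4)$.

The squared operator norm of $C_{j+1}$ is the largest fiber size of $g_{j+1}$. By (7), (9) and (11),
$$\|Q_j^\top\theta\|^2/N^2\le d^2M_1u_L/N=o(m^2u_L).$$
Since $m^2\le u_L$, we obtain
$$\operatorname{Var}U_j\le o(u_L^2)+2\|Q_j\theta\|^2/N^2.\tag{12}$$

**The case $\alpha\ge N^{-\lambda}$.** The last term of (12) is at most $2\nu^2/N$. Since $L\ge1$, Lemma 4(a) gives $u^2\ge(1-o(1))\nu^2m^2\alpha$. Moreover,
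$$Nm^2\alpha\ge N^{1-2\beta-\lambda-o(1)}\to\infty.$$
Hence $\operatorname{Var}U_j=o(u^2)$ for every $j$. Together with (9), this gives $W=(1+o_P(1))\,m^2/u$. By (8) and Lemma 4(a),
$$\alpha-o_P(1)\le W\le\alpha^{L/(L+1)}+o_P(1).\tag{13}$$

**The case $\alpha<N^{-\lambda}$.** For $j=L$, the last term of (12) is $2u_L/N=o(u_L^2)$. So $U_L/u_L\to1$ in probability, and Lemma 4(b) gives $W\to0$ in probability. Thus (13) holds here too.

**Conclusion.** By (13),
$$W^{1+1/L}-o_P(1)\le\alpha\le W+o_P(1).$$
Writing $W=x^L$ with $x\in[0,1]$, the midpoint returned in step 4 has error at most
$$\tfrac12x^L(1-x)+o_P(1)\le b_L+o_P(1).$$
The error is at most one, so its expectation is at most $b_L+o(1)$. ∎

### S5 Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* We have $D(T[w])=O(wD(T))\le n^{\delta+o(1)}$, so Theorem 2 gives the lower bound. Theorem 3 gives the upper bound for $L\ge1$, and the constant estimator $\frac12$ gives it for $L=0$. If $\gamma\le(1+\delta)/4$, then Theorem 3 applies for every $L\ge1$, and $b_L\to0$. ∎

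*Proof of Proposition 2.* Let $\mu=n^{-\gamma}$ and $r=\lceil\log^2n\rceil$, and fix $\varepsilon\in(0,1)$. Make each vertex a *center* independently with probability $\varepsilon/r$. The *cross* of a center consists of the $4r+1$ vertices in its row or column that lie within distance $r$. Let $A$ be the union of the crosses. Every vertex lies in $A$ with the same probability $x$, and $x\to1-e^{-4\varepsilon}$.

Tile the torus by rectangles with side lengths between $r/4$ and $r/2$. With probability at least $1-ne^{-\varepsilon r/16}\to1$, every tile contains a center. Centers in the same tile or in adjacent tiles differ by at most $r$ in each coordinate, so their crosses meet. Hence $A$ is connected with probability $1-o(1)$.

Compare $(A,\mu/x)$ with $(V,\mu)$. For an independent copy $A'$, identity (2) gives
$$1+\chi^2=\mathbb E\exp\big\{(\mu/x)^2\langle\mathbf 1_A-x\mathbf 1,\ \mathbf 1_{A'}-x\mathbf 1\rangle\big\}.$$
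Given $A'$, the inner product has mean zero. It changes by at most $4r+1$ when one center is added or removed. The bounded differences bound on moment generating functions [14] yields
$$1+\chi^2\le\exp\big\{n(\mu/x)^4(4r+1)^2/8\big\}\to1.$$
Lemma 1 gives $\liminf\mathcal B(G,\gamma)\ge e^{-4\varepsilon}/2$. Letting $\varepsilon\to0$ completes the proof. ∎
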